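# Bounds on the Number of Expected Value Constraints in Convex Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how many expected value constraints a multistage stochastic program needs in order to model a given risk preference. The preference is a convex, version independent, 1-Lipschitz functional of a random vector in $[-1,1]^d$. The program must be jointly convex in decisions and data, and its optimal value must reproduce the functional within $\varepsilon$ for all distributions and filtrations. Variables and almost sure constraints are not counted. With two stages and $d=1$, at most $2/\varepsilon+2$ constraints are needed. With two stages and $d\ge2$, the worst-case number is at least $\exp(c\varepsilon^{-1/3})$, although for fixed $d$ polynomially many suffice if binary first-stage variables are allowed. With $T\ge3$ stages, it lies between towers of exponentials of heights $T-2$ and $T-1$. We also determine the best accuracy attainable when constraints may be conditioned only on prescribed stages. It is exactly half the largest increase in risk that additional information at the other stages can cause.

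**Key words.** stochastic programming, expected value constraints, risk functionals, information monotonicity, optimal transport, lower bounds

## 1 Introduction

Risk preferences usually enter a multistage stochastic program (MSP) through a reformulation. The risk of a random loss is written as the optimal value of an auxiliary risk-neutral program, which is then merged with the decision problem. Conditional value-at-risk has such a representation with almost sure constraints only [17]. The semideviation $\mathrm E(\boldsymbol\xi-\mathrm E\boldsymbol\xi)_+$ has one with a single constraint on an expectation. Kuhn [10] develops convergent bounds for convex MSPs with constraints on conditional expectations, and he motivates this class by its ability to model risk preferences, for instance through integrated chance constraints [8].

Expected value constraints come at a price. Each one couples different scenarios, and each contributes a coordinate to the multiplier that must be determined before the scenarios can be separated. It is therefore natural to ask how many such constraints a risk preference requires, and on which stages they must be conditioned.

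Earlier work provides representations and some obstructions. Kusuoka [11] represents law invariant coherent risk measures through conditional value-at-risk. For random vectors, this role is taken by maximal correlation functionals [6, 18]. Beiglböck, Pammer and Schrott [3] obtain the corresponding duality on filtered spaces, and [4] treats time-consistent risk measures in that setting. Polyhedral risk measures [5, 7] are defined as values of linear MSPs. Such values cannot increase when information is added [15], whereas nested risk measures typically can [9]. Concavity under mixing of distributions is studied in [1]. We know of no earlier growing lower bound on the number of expected value constraints, and of no formula for the error caused by excluding them at given stages.

We study both questions for convex, version independent, 1-Lipschitz functionals of a random vector in $[-1,1]^d$. The approximating program must be jointly convex in decisions and data, as in [10], and it must not depend on the distribution or the filtration. Let $m(T,d,\varepsilon)$ be the number of expected value constraints needed for accuracy $\varepsilon$ in the worst case over functionals. For fixed $T$ and $d$, we show that this number is polynomial in $1/\varepsilon$ **if and only if $T=2$ and $d=1$**.

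The central step concerns two stages and two random parameters. We construct $2^n$ maximal correlation functionals, none of which needs any expected value constraint. Their maximum needs at least $\frac34 2^n-1$ of them, already at an accuracy of order $n^{-3}$. Neither auxiliary variables nor nonlinear convex constraints can reduce this number. Convexity itself is responsible, since a discrete first-stage choice brings the number down to a polynomial. For the question about stages we obtain an exact formula.

Several tools are borrowed. The nested discretization is familiar from [2, 14]. Bounding the size of a formulation by the rank of a matrix goes back to Yannakakis [19], although his technique bounds the total number of inequalities. The spectral estimate for Hadamard matrices is standard in communication complexity [12], and the dimension count in Section 6 is standard for widths [16]. The new ingredient of the two-stage bound is a family of planar transport problems that all have the same optimal value, while their sensitivities form a Hadamard matrix.

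Section 2 fixes the setting, and Section 3 constructs a finite family of scenario trees. Section 4 derives the error formula and the upper bounds. The lower bounds follow in Sections 5 and 6. Section 7 evaluates the formula in an example, and Section 8 concludes.

## 2 Problem Formulation

Fix $T\ge2$ and $d\ge1$, and set $\Xi:=[-1,1]^d$. We write $|\cdot|$ for the $\ell_1$-norm of a vector and $\exp_k$ for the $k$-fold iterated exponential, with $\exp_0$ the identity.

**Definition 2.1 (Model).** A model $M$ consists of a probability space $(\Omega,\Sigma,P)$, a filtration $\mathbb F=\{\mathcal F^t\}_{t=1}^T$ with $P$-trivial $\mathcal F^1$, and an $\mathcal F^T$-measurable random vector $\boldsymbol\xi$ valued in $\Xi$. A model $M'$ is an *extension* of $M$ if there is a measure preserving map $\phi:\Omega'\to\Omega$ such that $\boldsymbol\xi'=\boldsymbol\xi\circ\phi$, $\phi^{-1}(\mathcal F^t)\subset\mathcal F'^t$, and
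$$\mathrm E'(\boldsymbol y\circ\phi\mid\mathcal F'^t)=\mathrm E(\boldsymbol y\mid\mathcal F^t)\circ\phi$$
for all $t$ and all bounded $\mathcal F^T$-measurable $\boldsymbol y$.

An extension thus adds only information that is useless for prediction. The filtration of a model may contain signals other than $\boldsymbol\xi$.

**Definition 2.2 (Risk Functional).** A risk functional assigns to each model a real number $V(M)=V(\boldsymbol\xi,\mathbb F)$ such that

- (V1) $V$ is unchanged under extensions (version independence);
- (V2) $V(\cdot,\mathbb F)$ is convex on each filtered probability space;
- (V3) $|V(\boldsymbol\xi,\mathbb F)-V(\boldsymbol\xi',\mathbb F)|\le\mathrm E|\boldsymbol\xi-\boldsymbol\xi'|$.

For $T=2$, condition (V1) means that $V$ depends only on the law of $\boldsymbol\xi$. Other Lipschitz constants are covered by scaling.

A *convex program* is a problem of the form
$$\underset{\boldsymbol x\in X(\mathbb F)}{\text{minimize}}\ \ \mathrm E\,c(\boldsymbol x)\qquad\text{s.t.}\quad \mathrm E\big(f_t(\boldsymbol x,\boldsymbol\xi)\mid\mathcal F^t\big)\le0\quad P\text{-a.s.},\quad t=1,\dots,T.\tag{$\mathcal P$}$$
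Here $X=\times_tX_t$ with each $X_t$ a convex compact subset of a Euclidean space, and $X(\mathbb F)$ is the set of adapted $X$-valued processes. The functions $c:X\to\mathbb R$ and $f_t:X\times\Xi\to\mathbb R^{m_t}$ are continuous and jointly convex. These are the conditions (C1)–(C3) of [10] without random cost parameters. Strict feasibility is not required. The program is *linear* if $X$ is a box and $c$ and the $f_t$ are affine. A cost that is jointly convex in $(x,\xi)$ can be accommodated by an epigraph variable.

The constraints with $t=T$ hold almost surely and are not counted. The *number of expected value constraints* is $m_1+\dots+m_{T-1}$. The data $(X,c,f_t)$ do not depend on the model, so the optimal value is a functional $\operatorname{val}_{\mathcal P}(M)$. We set
$$\operatorname{err}(\mathcal P,V):=\sup_M|\operatorname{val}_{\mathcal P}(M)-V(M)|.$$
Finally, $m(T,d,\varepsilon)$ is the least $m$ such that every risk functional $V$ admits a convex program with at most $m$ expected value constraints and $\operatorname{err}(\mathcal P,V)\le\varepsilon$.

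## 3 Discretization

Fix $\delta\in(0,1)$. Let $\Lambda_T$ be a finite $\delta$-net of $\Xi$. For $t=T-1,\dots,1$, let $\Lambda_t$ be a finite $\delta$-net of the probability vectors on $\Lambda_{t+1}$. By the usual volume estimate, we may assume
$$\#\Lambda_T\le(1+2d/\delta)^d,\qquad\#\Lambda_t\le(3/\delta)^{\#\Lambda_{t+1}}.\tag{3.1}$$

A *node* at stage $t$ is a sequence of labels $(\lambda_1,\dots,\lambda_t)\in\Lambda_1\times\dots\times\Lambda_t$ with $\lambda_s(\lambda_{s+1})>0$ for $s<t$. The nodes form one scenario tree for each root $k\in\Lambda_1$. We denote its set of leaves by $B_k$. For a leaf $b=(\lambda_1,\dots,\lambda_T)$, let $b_t$ be its ancestor at stage $t$, and put
$$\xi_b:=\lambda_T,\qquad p(b\mid b_t):=\prod_{s=t}^{T-1}\lambda_s(\lambda_{s+1}).$$
A probability vector $\nu$ on $B_k$ defines a model $M_k(\nu)$ with data $\xi_b$ and the filtration generated by the nodes. We write $p_k:=p(\cdot\mid k)$ and $M_k:=M_k(p_k)$.

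A *flow* on a model is a family of nonnegative $\mathcal F^t$-measurable variables $\boldsymbol x_t(a)$, indexed by the stage $t$ nodes, such that
$$\sum_{k\in\Lambda_1}\boldsymbol x_1(k)=1,\qquad\sum_{a'\text{ child of }a}\boldsymbol x_{t+1}(a')=\boldsymbol x_t(a).\tag{3.2}$$
We call it *faithful at stage $t$* if
$$\mathrm E\big(\boldsymbol x_T(b)-p(b\mid b_t)\,\boldsymbol x_t(b_t)\mid\mathcal F^t\big)=0\quad\text{for all leaves }b.\tag{3.3}$$
Its barycenter is $\bar\xi(\boldsymbol x):=\sum_b\boldsymbol x_T(b)\,\xi_b$.

Suppose that the flow is *rooted at $k$*, that is, $\boldsymbol x_1(k)=1$. Equip $\Omega\times B_k$ with the measure $\boldsymbol x_T(b)(\omega)P(d\omega)$, denote the second coordinate by $\boldsymbol b$, and set $\mathcal H^t:=\mathcal F^t\vee\sigma(\boldsymbol b_t)$. By (3.2), this space with the data $\boldsymbol\xi$ is an extension of the original model. Faithfulness at stage $t$ translates to
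$$P(\boldsymbol b=b\mid\mathcal H^t)=p(b\mid b_t)\,1_{\{\boldsymbol b_t=b_t\}}\quad\text{for all }b\in B_k.\tag{3.4}$$

We need two lemmas. The first is a version of Jensen's inequality, proved by the customary averaging of independent copies. The second shows that every model is close to one of the trees.

**Lemma 3.1.** *If $V$ is a risk functional and $\boldsymbol x$ is a flow rooted at $k$, then $V(\bar\xi(\boldsymbol x),\mathbb F)\le V(\xi_{\boldsymbol b},\mathbb H)$.*

*Proof.* Given $\omega$, draw $n$ independent leaves $\boldsymbol b^1,\dots,\boldsymbol b^n$ with distribution $\boldsymbol x_T(\omega)$. Let the stage $t$ information be generated by $\mathcal F^t$ and their stage $t$ ancestors. Summing out a leaf with prescribed ancestor $a$ produces the factor $\boldsymbol x_t(a)$, which is $\mathcal F^t$-measurable. Therefore, forgetting all leaves, or all but one, is an extension map.

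By (V1), each $\xi_{\boldsymbol b^i}$ has the value $V(\xi_{\boldsymbol b},\mathbb H)$. By (V2), their average has at most this value. The $\mathcal L^1$-distance from the average to $\bar\xi(\boldsymbol x)$ is $O(n^{-1/2})$. The claim follows from (V3) and (V1) as $n\to\infty$. □

**Lemma 3.2.** *Every model $M$ carries a flow that is rooted at some $k$, is faithful at all stages, and satisfies $\mathrm E|\boldsymbol\xi-\xi_{\boldsymbol b}|\le2dT\delta$. For this $k$, every risk functional satisfies $|V(M)-V(M_k)|\le2dT\delta$.*

*Proof.* Let $\boldsymbol\ell_T$ be the first nearest point to $\boldsymbol\xi$ in $\Lambda_T$. Going backwards, let $\boldsymbol r_t$ be the conditional law of $\boldsymbol\ell_{t+1}$ given $\mathcal F^t$, and let $\boldsymbol\ell_t$ be the first nearest point to $\boldsymbol r_t$ in $\Lambda_t$. Then $\boldsymbol\ell_1$ is almost surely a constant $k$, and we set $\boldsymbol x_1(k):=1$.

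Consider a stage $t$ node $a$ with last label $\lambda$. Put $\theta(j):=\min\{1,\lambda(j)/\boldsymbol r_t(j)\}$, with $\theta(j):=0$ if $\boldsymbol r_t(j)=0$. Let $w$ be the normalization of $(\lambda-\boldsymbol r_t)_+$ to a probability vector, with $w:=\lambda$ if $\lambda=\boldsymbol r_t$. Define
$$\boldsymbol x_{t+1}(a,j):=\boldsymbol x_t(a)\Big[\theta(j)\,1_{\{\boldsymbol\ell_{t+1}=j\}}+\big(1-\theta(\boldsymbol\ell_{t+1})\big)w(j)\Big].$$
The bracket is a probability vector supported on the children of $a$. Its conditional expectation given $\mathcal F^t$ is $\min\{\lambda,\boldsymbol r_t\}+(\lambda-\boldsymbol r_t)_+=\lambda$. Iterating this identity gives (3.3) for all $t$.

If the stage $t$ label of $\boldsymbol b$ equals $\boldsymbol\ell_t$, then its next label differs from $\boldsymbol\ell_{t+1}$ with conditional probability at most $|\boldsymbol r_t-\boldsymbol\ell_t|\le\delta$. Hence $\mathrm E|\boldsymbol\xi-\xi_{\boldsymbol b}|\le\delta+2d(T-1)\delta$. By (3.4), the model $(\xi_{\boldsymbol b},\mathbb H)$ is an extension of $M_k$. The last assertion now follows from (V1) and (V3). □

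## 4 Error Formula and Upper Bounds

Let $S\subset\{1,\dots,T-1\}$. A program is *of type $S$* if $m_t=0$ for all $t<T$ outside $S$.

To describe what such programs can express, we also admit filtrations $\mathbb G$ whose first $\sigma$-algebra is generated, up to null sets, by a finite partition $\{A_i\}$ with $P(A_i)>0$. For these we define $V(\boldsymbol\xi,\mathbb G)$ as the $P(A_i)$-weighted mean of the values of $V$ under the measures $P(\cdot\mid A_i)$.

**Definition 4.1.** The *harm of information outside $S$* is
$$\gamma_S(V):=\sup\big[V(\boldsymbol\xi,\mathbb G)-V(\boldsymbol\xi,\mathbb F)\big].$$
The supremum ranges over all models and all filtrations $\mathbb G$ as above with $\mathcal G^t\supset\mathcal F^t$ for every $t$ and $\mathcal G^t=\mathcal F^t$ for $t\in S\cup\{T\}$.

By (V1) and (V3), we have $0\le\gamma_S(V)\le2d$. If $S$ contains all stages $t<T$, then $\gamma_S(V)=0$.

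**Theorem 4.2.** *For every risk functional $V$ and every $S$,*
$$\inf\{\operatorname{err}(\mathcal P,V):\mathcal P\text{ a convex program of type }S\}=\tfrac12\gamma_S(V),$$
*and the infimum is the same over linear programs. Moreover, $m(T,d,\varepsilon)\le\exp_{T-1}(\varepsilon^{-d-1})$ for all sufficiently small $\varepsilon$, depending on $T$ and $d$.*

*Proof.* Write $\gamma:=\gamma_S(V)$. Let $\mathcal P$ be of type $S$, and take $\mathbb F$ and $\mathbb G$ as in Definition 4.1. A policy that is feasible for $\mathbb F$ is $\mathbb G$-adapted. It remains feasible under each $P(\cdot\mid A_i)$, because $A_i\in\mathcal G^t=\mathcal F^t$ at every stage that carries a constraint. Thus the optimal value does not increase in passing from $\mathbb F$ to $\mathbb G$. This gives $\gamma\le2\operatorname{err}(\mathcal P,V)$.

For the converse, fix $\varepsilon\in(0,1)$ and use the trees of Section 3 with $\delta:=\varepsilon/(4dT)$. We first determine cost coefficients for a given root $k$. Let $\mathcal N_k$ be the polytope of probability vectors $\nu$ on $B_k$ such that $\nu(b)=p(b\mid b_t)\nu(b_t)$ for all $b$ and all $t\in S$, where $\nu(b_t)$ is the mass below $b_t$. The vector $p_k$ is strictly positive and therefore lies in the relative interior of $\mathcal N_k$.

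For $\nu\in\mathcal N_k$, let $G_k(\nu)$ be the supremum of $V(\xi_{\boldsymbol b},\mathbb H)$ over all filtered spaces carrying a random leaf $\boldsymbol b$ of law $\nu$, subject to the following requirements. Each $\boldsymbol b_t$ is $\mathcal H^t$-measurable, and (3.4) holds for $t\in S$. The $\sigma$-algebra $\mathcal H^1$ is finite up to null sets, and it is trivial if $1\in S$. The model $M_k(\nu)$ is one such space. We claim that
$$V(M_k(\nu))\le G_k(\nu)\le V(M_k(\nu))+\gamma.\tag{4.1}$$

Given any of these spaces, let $\tilde{\mathcal H}^t$ be generated by $\boldsymbol b_t$ and by all $\mathcal H^s$ with $s\le t$ and $s\in S\cup\{T\}$. Then $\tilde{\mathcal H}^1$ is trivial, $\tilde{\mathcal H}^t\subset\mathcal H^t$, and equality holds for $t\in S\cup\{T\}$. Hence $V(\xi_{\boldsymbol b},\mathbb H)\le V(\xi_{\boldsymbol b},\tilde{\mathbb H})+\gamma$. Next, the conditional law of $\boldsymbol b$ given $\tilde{\mathcal H}^t$ depends only on $\boldsymbol b_t$. This is obvious if $t=T$ or if $S$ has no element $s\le t$, and otherwise it follows from (3.4) at the largest such $s$. So $(\xi_{\boldsymbol b},\tilde{\mathbb H})$ is an extension of $M_k(\nu)$, which proves (4.1).

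The function $G_k$ is concave. If $1\in S$, its domain is a single point. If $1\notin S$, we may form the weighted disjoint union of two admissible spaces and reveal the component at stage 1. The union is admissible, and both the law of $\boldsymbol b$ and the value of $V$ are averaged. A supergradient at $p_k$ therefore yields numbers $g_b$, $b\in B_k$, with
$$\sum_bg_b\,\nu(b)\ge G_k(\nu)\quad\text{on }\mathcal N_k,\qquad\sum_bg_b\,p_k(b)\le V(M_k)+\gamma.\tag{4.2}$$

Now consider the program
$$\text{minimize}\quad\mathrm E\Big(\sum_bg_b\,\boldsymbol x_T(b)+|\boldsymbol\xi-\bar\xi(\boldsymbol x)|\Big)\quad\text{over flows faithful at all }t\in S,\tag{4.3}$$
where $b$ ranges over the leaves of all trees. With $d$ bounded auxiliary variables for the norm, this is a linear program of type $S$.

Let $\boldsymbol x$ be feasible. It is a convex combination, with deterministic weights $\boldsymbol x_1(k)$, of feasible flows $\boldsymbol x^k$ rooted at $k$. Lemma 3.1 and (4.2) give
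$$V(\bar\xi(\boldsymbol x^k),\mathbb F)\le G_k(\mathrm E\boldsymbol x^k_T)\le\mathrm E\sum_bg_b\,\boldsymbol x^k_T(b).$$
By (V2) and (V3), the cost of $\boldsymbol x$ is thus at least $V(M)$. On the other hand, the flow of Lemma 3.2 is feasible, and its cost is at most
$$V(M_k)+\gamma+2dT\delta\le V(M)+\gamma+\varepsilon.$$
Subtracting the constant $\gamma/2$ from the objective gives error at most $\gamma/2+\varepsilon$.

Finally, let $S$ contain all stages $t<T$. Then (4.3) has error at most $\varepsilon$ and at most $2T\prod_t\#\Lambda_t$ expected value constraints. By (3.1), this is at most $\exp_{T-1}(\varepsilon^{-d-1})$ for small $\varepsilon$. □

Information can be added one stage at a time, beginning with the latest. Hence $\gamma_S(V)$ lies between the maximum and the sum of the harms at the individual stages outside $S$. In particular, there is a smallest set $S$ that permits arbitrarily accurate approximation. It consists of exactly those stages at which additional information can increase $V$.

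For two stages, the number of constraints can be reduced drastically in two situations. The first is a quantitative form of the well-known representation by conditional value-at-risk [11, 17].

**Proposition 4.3.** *Let $T=2$ and $\varepsilon\in(0,1)$.*

(i) *If $d=1$, then $m(2,1,\varepsilon)\le2/\varepsilon+2$.*

(ii) *For any $d$, if binary first-stage variables are allowed, then every risk functional is reproduced within $\varepsilon$ using at most $2(1+16d^2/\varepsilon)^d$ expected value constraints.*

*Proof.* (i) Put $n:=\lceil2/\varepsilon\rceil$. For $z\in[-1,1]^n$, let $F(z)$ be the value of $V$ at a uniformly chosen coordinate of $z$. The function $F$ is convex, continuous and symmetric. Minimize $F(z)$ over decreasing $z\in[-1,1]^n$ and $a\in[-1,1]^{n-1}$, subject to the $n+1$ inequalities
$$\mathrm E\Big(\tfrac kna_k+(\boldsymbol\xi-a_k)_+\Big)\le\tfrac1n\sum_{j\le k}z_j\quad(k<n),\qquad\pm\Big(\mathrm E\boldsymbol\xi-\tfrac1n\sum_jz_j\Big)\le0.$$
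Let $y_j$ be the mean of the decreasing quantile function of $\boldsymbol\xi$ over the $j$th of $n$ equal subintervals of $[0,1]$. The minimum over $a_k$ of the left side is $\frac1n\sum_{j\le k}y_j$, see [17]. So $z$ is feasible exactly when it majorizes $y$. In that case $y$ is a convex combination of permutations of $z$ [13], and $F(y)\le F(z)$. The optimal value is therefore $F(y)$, which differs from $V(\boldsymbol\xi)$ by at most $2/n$ in view of (V3).

(ii) Take $S=\{1\}$ in (4.3) and require the $\boldsymbol x_1(k)$ to be binary. Both estimates for (4.3) persist, since the flow of Lemma 3.2 is rooted. As only one tree is active, the constraints (3.3) may be summed over $k$ for each last label $j\in\Lambda_2$. This leaves $\#\Lambda_2$ equations, and (3.1) applies with $\delta=\varepsilon/(8d)$. □

## 5 Lower Bound for Two Stages

In this section $T=2$ and $d=2$. We show that the binary variables in Proposition 4.3(ii) cannot be dispensed with.

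Fix $n\ge1$ and bit strings $\alpha,\beta\in\{0,1\}^n$, and set $\alpha_{n+1}:=0$. With $e^0:=(1,0)$, $e^1:=(0,1)$ and $\sigma=\pm1$, define
$$p_{l,\sigma}:=\sigma\,l\,e^{\alpha_l}\quad(1\le l\le n+1),$$
$$q_{k,\sigma}:=\sigma\,k\,\big(1,(-1)^{\beta_k}\big)\quad(1\le k\le n),\qquad q_0:=\big(\tfrac13,\tfrac13\big).$$
The points $p$ lie on the axes and depend only on $\alpha$. The points $q$ lie on the diagonals and depend only on $\beta$.

Given $\tau\in[-1,1]$, assign weight $1+\sigma\tau$ to $p_{n+1,\sigma}$ and weight 2 to every other point. Both families have total weight $D:=4n+2$. Dividing the points by $n+1$ and the weights by $D$, we obtain distributions $\mu_\alpha^\tau$ and $\nu_\beta$ on $\Xi$.

Let $R_\beta(\boldsymbol\xi)$ be the maximum of the expected inner product over all couplings of the law of $\boldsymbol\xi$ with $\nu_\beta$. By transport duality,
$$R_\beta(\boldsymbol\xi)=\min_v\Big[\sum_q\nu_\beta(q)v(q)+\mathrm E\max_q\big(q\cdot\boldsymbol\xi-v(q)\big)\Big],\tag{5.1}$$
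where $q$ ranges over the support of $\nu_\beta$. The minimum may be restricted to a fixed box. Thus $R_\beta$ is a risk functional, and it is the value of a linear program without expected value constraints.

The following lemma shows that all of these transport problems have the same value at $\tau=0$, while their derivatives in $\tau$ record a parity.

**Lemma 5.1.** *There is a constant $C$, depending only on $n$, such that*
$$R_\beta(\mu_\alpha^\tau)=C+\kappa\,\tau\,H_{\alpha\beta}$$
*for all $\alpha$, $\beta$ and $\tau\in[-1,1]$, where*
$$H_{\alpha\beta}:=(-1)^{\sum_{l=1}^n\beta_l(\alpha_l+\alpha_{l+1})},\qquad\kappa:=\frac1{3(2n+1)(n+1)^2}.$$

*Proof.* We work with the unscaled points and weights. Note that
$$p_{l,\sigma}\cdot q_{k,\sigma'}=\sigma\sigma'(-1)^{\alpha_l\beta_k}\,lk.$$
Join these two points if $l\in\{k,k+1\}$ and their inner product is positive. Also join $q_0$ to $p_{1,+}$ and to $p_{1,-}$. The resulting graph is a single path with $D$ edges from $p_{n+1,+}$ to $p_{n+1,-}$. It consists of two antipodal arms that meet at $q_0$.

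Set $s:=1$ on the arm containing $p_{1,+}$ and $s:=-1$ on the other arm. As an arm passes from the $p$-point of level $l$ to that of level $l+1$, the index $\sigma$ is multiplied by $(-1)^{\beta_l(\alpha_l+\alpha_{l+1})}$. Hence
$$s(p_{n+1,\sigma})=\sigma H_{\alpha\beta}.\tag{5.2}$$

Starting from $p_{n+1,+}$, give the edges the masses $1+\tau$ and $1-\tau$ in alternation. Since $D$ is even, this is a transport plan with the prescribed weights. To prove its optimality, define the potentials
$$u(p_{l,\sigma}):=\tfrac{l(l-1)}2+\tfrac13s(p_{l,\sigma}),\qquad v(q_{k,\sigma}):=\tfrac{k(k+1)}2-\tfrac13s(q_{k,\sigma}),\qquad v(q_0):=0.$$
We use the identity
$$\tfrac{l(l-1)}2+\tfrac{k(k+1)}2=lk+\tfrac{(l-k)(l-k-1)}2.$$
It shows that $u(p)+v(q)=p\cdot q$ on the edges of the arms. The same equality holds on the two edges at $q_0$, where both sides equal $\pm\frac13$. For the remaining pairs we distinguish three cases.

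- If $k\ge1$ and $l\notin\{k,k+1\}$, then $u+v\ge lk+1-\frac23>p\cdot q$.
- If $k\ge1$, $l\in\{k,k+1\}$ and the points are not joined, then $u+v\ge lk-\frac23>-lk=p\cdot q$.
- If $q=q_0$ and $l\ge2$, then $u+v\ge\frac{l(l-1)}2-\frac13\ge\frac l3\ge p\cdot q$.

The plan is therefore optimal, and its value is the weighted sum of the potentials. The quadratic terms contribute an amount independent of $\alpha$, $\beta$ and $\tau$. The terms involving $s$ cancel between antipodal points, except at the two ends of the path. By (5.2), the ends contribute $\frac23\tau H_{\alpha\beta}$. Division by $D(n+1)^2$ completes the proof. □

The map $\alpha\mapsto(\alpha_l+\alpha_{l+1})_{l\le n}$ is a bijection modulo 2. Thus $H$ is a Hadamard matrix, that is, $HH^\top=2^nI$.

**Theorem 5.2.** *Let $V:=\max_\beta R_\beta$. Every convex program with $\operatorname{err}(\mathcal P,V)\le\varepsilon$ satisfies*
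$$m_1+1\ge2^n\big(1-4\varepsilon^2/\kappa^2\big).$$

*Proof.* Assume $m_1+1<2^n$, since otherwise there is nothing to prove. By Lemma 5.1, $V(\mu_\alpha^0)=C$ for every $\alpha$. Consider the finite model whose sample space is the support of $\mu_\alpha^0$. By compactness, $\mathcal P$ has an optimal policy $x^\alpha$ on this model, and its cost is at most $C+\varepsilon$.

Keep this policy fixed and replace $\mu_\alpha^0$ by $\mu_\alpha^\tau$. The almost sure constraints remain satisfied. The expectation of $(c,f_1)$ changes by $\tau z_\alpha$ for some vector $z_\alpha\in\mathbb R^{m_1+1}$. The subspace
$$W:=\Big\{w\in\mathbb R^{2^n}:\sum_\alpha w_\alpha z_\alpha=0\Big\}$$
has dimension at least $2^n-m_1-1$.

Fix $w\in W$ with $|w|=1$, put $\tau_\alpha:=\operatorname{sign}w_\alpha$, and fix any $\beta$. Draw $\boldsymbol q$ from $\nu_\beta$. Given $\boldsymbol q$, draw conditionally independent vectors $\boldsymbol\xi^\alpha$ such that each pair $(\boldsymbol\xi^\alpha,\boldsymbol q)$ is an optimal coupling of $\mu_\alpha^{\tau_\alpha}$ and $\nu_\beta$. On this space, with everything revealed at stage 2, define
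$$\boldsymbol\xi:=\sum_\alpha|w_\alpha|\,\boldsymbol\xi^\alpha,\qquad\boldsymbol x:=\sum_\alpha|w_\alpha|\,x^\alpha(\boldsymbol\xi^\alpha).$$
The first-stage component of $\boldsymbol x$ is deterministic. By joint convexity, $\boldsymbol x$ satisfies the almost sure constraints for the data $\boldsymbol\xi$. The weighted changes in the expectations of $c$ and $f_1$ add up to $\sum_\alpha w_\alpha z_\alpha=0$. Using convexity again, we find that $\boldsymbol x$ satisfies the expected value constraints and costs at most $C+\varepsilon$. Hence $V(\boldsymbol\xi)\le C+2\varepsilon$.

On the other hand, Lemma 5.1 gives
$$V(\boldsymbol\xi)\ge\mathrm E(\boldsymbol q\cdot\boldsymbol\xi)=\sum_\alpha|w_\alpha|\,R_\beta(\mu_\alpha^{\tau_\alpha})=C+\kappa\sum_\alpha w_\alpha H_{\alpha\beta}.$$
Denoting the columns of $H$ by $H_\beta$, we conclude by homogeneity that
$$\kappa\,w\cdot H_\beta\le2\varepsilon\,|w|\quad\text{for all }w\in W\text{ and all }\beta.\tag{5.3}$$

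Let $\Pi$ be the orthogonal projection onto $W$. Since $HH^\top=2^nI$, the mean of $\|\Pi H_\beta\|_2^2$ over $\beta$ equals $\dim W$. Choose $\beta$ such that $w:=\Pi H_\beta$ satisfies $\|w\|_2^2\ge\dim W$. Then $w\cdot H_\beta=\|w\|_2^2$ and $|w|\le2^{n/2}\|w\|_2$. Inequality (5.3) yields $\kappa^2\dim W\le4\varepsilon^2\,2^n$, as required. □

The bound is attained at $\varepsilon=0$. To see this, introduce separate variables for each program (5.1). Put one of the $2^n$ expected costs in the objective, and add a nonnegative first-stage variable that bounds the excess of each other cost over it. This represents $V$ exactly with $2^n-1$ expected value constraints.

## 6 Lower Bound for Many Stages

We now take $d=1$. The functionals in this section are built from *nested expressions*. A nested expression at stage $T$ is a convex 1-Lipschitz function of $\boldsymbol\xi$. A nested expression at stage $t<T$ is a maximum of finitely many terms $\mathrm E(\boldsymbol z\mid\mathcal F^t)+\text{const}$, where each $\boldsymbol z$ is a nested expression at stage $t+1$.

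By backward induction, a nested expression at stage $t$ commutes with extensions and is pointwise convex in $\boldsymbol\xi$. It changes by at most $\mathrm E(|\boldsymbol\xi-\boldsymbol\xi'|\mid\mathcal F^t)$ when $\boldsymbol\xi$ is replaced by $\boldsymbol\xi'$. At stage 1, it is therefore a risk functional.

The next lemma constructs many probability perturbations that such functionals detect independently of each other.

**Lemma 6.1.** *Let $n\ge1000$. For each $T\ge2$ there are an integer $N_T\geq n$, a number $\kappa_T\ge64^{2-T}/(2n^2)$, and finite $T$-stage models $M(h)$, $h\in[-1,1]^{N_T}$, with the following properties.*

(i) *$M(h)$ arises from $M(0)$ by an $\mathcal F^2$-measurable density that is affine in $h$.*

(ii) *For each $A\subset\{1,\dots,N_T\}$ there is a nested expression $Y_A$ at stage 1 with*
$$Y_A(M(h))=\frac{\kappa_T}{N_T}\sum_{j\in A}h_j.$$

(iii) *$N_2=n$ and $N_{T+1}\ge2^{N_T/32}$.*

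*Proof.* For $T=2$, split $[-1,1]$ into $n$ equal intervals with midpoints $c_j$, and choose one of them uniformly. If interval $j$ is chosen, let $\boldsymbol\xi$ be its midpoint with probability $(1-h_j)/2$, and each of its endpoints with probability $(1+h_j)/4$. The function $|\cdot-c_j|$ is affine on every other interval. So $\mathrm E|\boldsymbol\xi-c_j|$ exceeds its value at $h=0$ by $h_j/(2n^2)$. Let $Y_A$ be $\frac1n\sum_{j\in A}\mathrm E|\boldsymbol\xi-c_j|$ minus its value at $h=0$. Then (i) and (ii) hold with $\kappa_2=1/(2n^2)$.

For the induction step, write $N:=N_T$ and $r:=\lfloor N/8\rfloor\ge N/16$. A random $r$-subset of $\{1,\dots,N\}$ meets a given one in more than $r/2$ points with probability at most $2^r8^{-r/2}=2^{-r/2}$. Hence a maximal family $\mathcal A$ of $r$-subsets with pairwise intersections of size at most $r/2$ has at least $2^{r/2}\ge2^{N/32}$ members. This is the Gilbert–Varshamov argument. Put $N_{T+1}:=\#\mathcal A$, which is at least $N$.

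Set $\kappa':=\kappa_Tr/(2N)\ge\kappa_T/32$ and $W_A:=\max\{0,Y_A-\kappa'\}$. For $A,B\in\mathcal A$, property (ii) gives
$$W_A(M(1_B))=\kappa'\,1_{\{A=B\}},\qquad W_A(M(0))=0.$$
We define a model with $T+1$ stages, depending on $h\in[-1,1]^{\mathcal A}$. At stage 2, a set $B\in\mathcal A$ is drawn uniformly. Also at stage 2, it is revealed whether the remaining stages follow $M(1_B)$ or $M(0)$, with probabilities $(1+h_B)/2$ and $(1-h_B)/2$. This family satisfies (i).

For $\mathcal E\subset\mathcal A$, shift the expression $\max\{0,\max_{A\in\mathcal E}W_A\}$ forward by one stage and take its expectation. On the new model, the result is
$$\frac{\kappa'}{2N_{T+1}}\sum_{B\in\mathcal E}(1+h_B).$$
Subtracting its value at $h=0$ gives (ii) with $\kappa_{T+1}:=\kappa'/2\ge\kappa_T/64$. □

We can now collect the bounds in the main result of this article.

**Theorem 6.2.** *For fixed $T\ge2$ and $d\ge1$ there is $c>0$ such that, for all sufficiently small $\varepsilon>0$,*
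$$\begin{aligned}c\,\varepsilon^{-1/2}&\le m(2,1,\varepsilon)\le2/\varepsilon+2,\\ \exp(c\,\varepsilon^{-1/3})&\le m(2,d,\varepsilon)\le\exp(\varepsilon^{-d-1})&&(d\ge2),\\ \exp_{T-2}(c\,\varepsilon^{-1/2})&\le m(T,d,\varepsilon)\le\exp_{T-1}(\varepsilon^{-d-1})&&(T\ge3).\end{aligned}$$
*The lower bounds apply already to the number $m_1$ of first-stage constraints, however many constraints are used at later stages.*

*Proof.* The upper bounds are contained in Theorem 4.2 and Proposition 4.3. For the lower bounds, superfluous coordinates of $\boldsymbol\xi$ can be ignored by the functional and set to zero in the models.

For the second line, put $n:=\lfloor(24\varepsilon)^{-1/3}\rfloor-1$. Then $\kappa\ge1/(6(n+1)^3)\ge4\varepsilon$, and Theorem 5.2 gives $m_1+1\ge\frac342^n$.

For the other two lines, apply Lemma 6.1 with $n:=\lfloor(16\cdot64^{T-2}\varepsilon)^{-1/2}\rfloor$, so that $\varepsilon\le\kappa_T/8$. Write $N:=N_T$ and $V:=\max_AY_A$. This is a risk functional with
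$$V(M(h))=\frac{\kappa_T}N\sum_j(h_j)_+.$$
Let $\operatorname{err}(\mathcal P,V)\le\varepsilon$. An optimal policy for the finite model $M(0)$ costs at most $\varepsilon$. An $\mathcal F^2$-measurable density does not change conditional expectations given $\mathcal F^t$ for $t\ge2$. Hence this policy satisfies all constraints of stages $t\ge2$ in every $M(h)$.

The expectation of $(c,f_1)$ under the policy is affine in $h$. It is therefore unchanged on a subspace $W$ of dimension at least $N-m_1-1$. For $h\in W\cap[-1,1]^N$, the policy is feasible in $M(h)$ at the same cost, and so $V(M(h))\le2\varepsilon$.

A vertex $h$ of the polytope $W\cap[-1,1]^N$ has at least $N-m_1-1$ coordinates equal to $\pm1$. Replacing $h$ by $-h$ if necessary, we may assume that at least half of them equal $1$. Thus
$$\frac{\kappa_T}{2N}\,(N-m_1-1)\le2\varepsilon\le\frac{\kappa_T}4,$$
which means $m_1+1\ge N/2$. By Lemma 6.1(iii), $N/2-1\ge\exp_{T-2}(c\,\varepsilon^{-1/2})$ for a suitable $c>0$ and all small $\varepsilon$. □

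## 7 Example

We evaluate the formula of Theorem 4.2 for the semideviation $V(\boldsymbol\xi):=\mathrm E(\boldsymbol\xi-\mathrm E\boldsymbol\xi)_+$ with $T=2$. For convenience, the range of $\boldsymbol\xi$ is rescaled to $[0,1]$. One expected value constraint represents $V$ exactly: minimize $\mathrm E(\boldsymbol\xi-x_1)_+$ subject to $\mathrm E(x_1-\boldsymbol\xi)\le0$. We claim that, without this constraint, the infimum of the error over all convex programs is exactly $1/64$.

Let $\mu:=\mathrm E\boldsymbol\xi\in(0,1)$, and let a finite partition be revealed at stage 1. On an atom with conditional mean $\mu+u$, the change in the integrand is
$$\psi(\xi):=(\xi-\mu-u)_+-(\xi-\mu)_+.$$
If $u\ge0$, then $\psi(\xi)\le-u(\xi-\mu)/(1-\mu)$ on $[0,1]$. If $u<0$, then $\psi(\xi)\le|u|\,\xi/\mu$.

Regard $u$ as a random variable $\boldsymbol u$, and put $w:=\mathrm E\boldsymbol u_+=\mathrm E\boldsymbol u_-$ and $\lambda:=P(\boldsymbol u<0)$. We may assume $w>0$. By the Cauchy–Schwarz inequality, the harm is at most
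$$w-\frac{\mathrm E\boldsymbol u_-^2}{\mu}-\frac{\mathrm E\boldsymbol u_+^2}{1-\mu}\le w-\frac{w^2}{\lambda\mu}-\frac{w^2}{(1-\lambda)(1-\mu)}\le w-8w^2\le\frac1{32}.$$

Equality is attained with two equally likely atoms. On the first, $\boldsymbol\xi$ equals $\frac12$ or $1$ with probabilities $\frac34$ and $\frac14$. On the second, it equals $\frac12$ or $0$ with the same probabilities. Both conditional semideviations are $3/32$, while the unconditional one is $2/32$. Hence $\gamma_\emptyset(V)=1/32$, and the claim follows from Theorem 4.2.

## 8 Conclusions

For bounded data and convex, version independent, Lipschitz functionals, expected value constraints are needed at exactly those stages where information can increase risk. The error caused by omitting them is given by an explicit formula. Their worst-case number is polynomial in the inverse accuracy only for one random parameter and two stages. A second parameter or a third stage makes it at least exponential in a power of the inverse accuracy, regardless of the number of variables and almost sure constraints.

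Some limitations remain. The exponents in Theorem 6.2 do not match, and for $T\ge3$ the tower heights differ by one. The functionals used for the lower bounds depend on $\varepsilon$, and the results concern a single program that must serve for all models. The two-stage exponential bound relies on joint convexity in decisions and data, so it says nothing about formulations in which $\boldsymbol\xi$ multiplies a decision. Finally, the programs behind the upper bounds contain equations and are therefore not strictly feasible in the sense of [10].
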